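# THE WARM-START MIXING TIME OF RUNNING SHAKE-AND-BAKE ON EACH CONVEX BODY, AND WHY IT IS NOT THE FASTEST SHAKE-AND-BAKE ALGORITHM

Claude

*Autonomous unpublished manuscript*

For each convex body, in each dimension $d\ge2$, we determine up to constant factors how many iterations lazy running shake-and-bake needs to reach a fixed small error from a start of fixed warmness. In the same sense, original shake-and-bake, conjectured in 1991 to be the slowest of the three classical variants, is never slower than running shake-and-bake by more than a constant factor. On flat bodies it is faster by an unbounded factor. The upper bounds use the recently proved Kannan–Lovász–Simonovits inequality.

*Subject classification:* Simulation, random variable generation: convergence rates of boundary samplers.

---

The shake-and-bake (SB) algorithms of Boender et al. (1991) produce asymptotically uniform points on the boundary $\partial S$ of a convex body $S\subset\mathbb R^d$ by moving along random chords. Let $\phi_x$ and $\phi_y$ be the angles between the chord and the normals at the current point $x$ and the hit point $y$. *Original SB* draws a uniform inward direction and moves with probability $\cos\phi_x/(\cos\phi_x+\cos\phi_y)$. *Limping SB* draws the same direction and moves with probability $\cos\phi_x$. *Running SB* draws a direction with density proportional to $\cos\phi_x$ and always moves. Boender et al. conjectured that running SB converges faster than limping SB, that limping SB converges faster than original SB, and that running SB is the fastest of all SB algorithms.

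To rank the algorithms on a given body, one needs both upper and lower bounds for that body. Comets et al. (2009) proved exponential convergence of running SB on general domains, without an explicit rate. Dieker and Vempala (2015) obtained a polynomial bound that is optimal in the worst case, under a curvature assumption that excludes polytopes. Janković et al. (2026) list an explicit rate for polytopes as open. For hit-and-run in the interior, bounds involving the inradius are given by Lovász and Vempala (2006) and Kook and Vempala (2026).

We show that, for fixed warmness and accuracy, the mixing time of lazy running SB on every convex body has the order

$$T=\Big(\frac AV\Big)^2\frac{\sigma^2}{\log(2/\kappa)}.\tag{1}$$

Here $V$ is the volume, $A$ is the surface area, and $\sigma^2$ is the largest eigenvalue of the covariance matrix of $S$. The number $\kappa\in(0,1]$ is small when most normals are nearly parallel. The dependence on warmness and accuracy is polylogarithmic.

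Limping SB needs order $\sqrt d\,T$ iterations. Original SB needs at most order $T\sqrt\kappa\log(2/\kappa)$, so up to constant factors it is the *fastest* of the three on every body. We prove a matching lower bound for original SB only when the normals are well spread. An example shows that the conjectured ranking also fails for the non-lazy algorithms from their worst starting points.

Section 1 describes the algorithms and states the results. Section 2 relates the conductance of running SB to cuts through the interior of $S$. Section 3 proves the bounds on the mixing times, and Section 4 gives examples.

## 1. THE ALGORITHMS AND THEIR MIXING TIMES

### 1.1. Introduction

Let $S\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior and diameter $D$. Let $\mu$ and $\nu$ be the uniform distributions on $S$ and $\partial S$. Almost every boundary point is *regular*, that is, has a unique outer unit normal $n=n(x)$. Define

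$$\kappa=\min_{|e|=1}\int|n-(n\cdot e)e|\,d\nu .$$

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Integrals with no measure indicated are with respect to volume or surface area. A *shadow* of $S$ is its orthogonal projection on a hyperplane.

We use two classical facts. First, a nonnegative concave function $\ell$ on a convex body satisfies

$$E\ell^p\le p!\,(E\ell)^p\qquad(p=1,2,\dots)\tag{2}$$

under the uniform distribution (Berwald 1947). Chord length is concave on a shadow. By (2) and Cauchy–Schwarz,

$$\text{parallel chords covering a fraction }q\text{ of the shadow fill at most a fraction }\sqrt{2q}\text{ of }S.\tag{3}$$

Second, if a linear function has standard deviation $\varsigma$ on a convex body, then

$$\text{the maximum of its density lies between }1/(\sqrt{12}\,\varsigma)\text{ and }1/\varsigma\tag{4}$$

(see Fradelizi 1999).

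Take a unit vector $\theta$ orthogonal to the minimizing $e$. Then $\kappa A\ge\int_{\partial S}|n\cdot\theta|$. This integral is twice the area of the shadow along $\theta$, and the shadow is at least as large as any section orthogonal to $\theta$. Hence (4) gives

$$V/A\le\sqrt3\,\kappa\sigma.\tag{5}$$

In particular, $T\ge c$.

### 1.2. The Three Algorithms

For $x\in S$ and $g\neq0$, let

$$t(x,g)=\max\{t\ge0:x+tg\in S\},\qquad y(x,g)=x+t(x,g)g.$$

The *flux measure* $(n\cdot g)_-\,dx$ on $\partial S$ weights the chords parallel to $g$ by their initial points. It equals $|g|$ times Lebesgue measure on the shadow, so reversing the chords preserves it. For $z=x+tg$ we have $dz=(n\cdot g)_-\,dx\,dt$. Put

$$\Gamma_p(f;g)=\int_{\partial S}|f(y(x,g))-f(x)|^p\,(n\cdot g)_-\,dx .$$

From now on $g$ is standard Gaussian unless another law is specified. Relative to this law, the direction of running SB has density $\sqrt{2\pi}(n\cdot g)_-$. The direction of the other two algorithms has density $2$ on $\{n\cdot g<0\}$. Write $a=|n(x)\cdot g|$ and $b=|n(y)\cdot g|$.

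All three chains are reversible with respect to $\nu$. Their Dirichlet forms $\mathcal E(f)=\frac12E(f(X^1)-f(X^0))^2$, where $X^0\sim\nu$, are

$$\mathcal E_R(f)=\frac{\sqrt{2\pi}}{2A}E\,\Gamma_2(f;g),\qquad \mathcal E_L=q_d\,\mathcal E_R,\qquad \mathcal E_O(f)=\frac1AE\int_{\partial S}\frac{(f(y)-f(x))^2}{a+b}(n\cdot g)_-\,dx.\tag{6}$$

Here $q_d$ is the move probability of limping SB, which has order $d^{-1/2}$ (Boender et al. 1991).

### 1.3. The Results

The *lazy* version of an algorithm skips each iteration with probability $1/2$. An initial distribution is *$M$-warm* if it is at most $M\nu$. Let $k_R$, $k_L$ and $k_O$ be the least numbers of iterations after which the lazy algorithms are within total variation distance $\epsilon$ of $\nu$, from every $M$-warm start.

**Theorem 1.** *For every convex body $S$, every $M\ge2$ and every $0<\epsilon\le1/100$,*

$$cT\le k_R\le CT\log^3(M/\epsilon).$$

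*The same bounds hold for $k_L/\sqrt d$.*

**Theorem 2.** *Under the same assumptions,*

$$k_O\le CT\log^{7/2}(M/\epsilon)\,\min\Big\{1,\ \frac M\epsilon\sqrt\kappa\log\frac2\kappa\Big\}.$$

*If $\int|n\cdot e|\,d\nu\le1/250$ for every unit vector $e$, then also $k_O\ge cT$.*

The third result identifies the bottlenecks of running SB. Its conductance is

$$\Phi=\inf_{0<\nu(B)\le1/2}\Pr\{X^1\notin B\mid X^0\in B\},\qquad X^0\sim\nu.$$

We compare it with the isoperimetric constant of Escobar (1997), in the functional form

$$h=\inf_G\frac{\int_S|\nabla G|}{\min_m\int_{\partial S}|G-m|}.$$

Here $G$ ranges over the functions in $W^{1,1}(S)$ with nonconstant boundary values.

**Theorem 3.** *For every convex body, $ch\le\Phi\le h$ and $h\ge cV/(AD)$.*

By Cheeger's inequality (Lawler and Sokal 1988), lazy running SB therefore has spectral gap at least $ch^2\ge cV^2/(AD)^2$.

## 2. THE CONDUCTANCE

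We need the following theorem, conjectured by Kannan, Lovász and Simonovits (1995). It is proved in the preprints of Bizeul, Klartag and Lehec (2026), Song and Zhang (2026), and Balasubramanian and Kasiviswanathan (2026). A short proof is in Milman (2026).

**Theorem 4.** *Let $Q$ be a convex body of any dimension, and let $\sigma(Q)^2$ be the largest eigenvalue of its covariance matrix. If $G\in W^{1,1}(Q)$ has median $m$, then*

$$\int_Q|G-m|\le C\sigma(Q)\int_Q|\nabla G|.$$

Theorem 3 will follow from four lemmas. The first three extend a boundary cut into the interior, and the fourth bounds the size of an interior cut from below. We allow some directions to be discarded, because Section 3 will need this.

**Lemma 1.** *There is a universal $c_0>0$ with the following property. Let $P$ be a planar convex body, let $f:\partial P\to[0,1]$ be Borel, and let $\Theta\subset[0,2\pi)$ have complement of measure at most $c_0$. Then there is a function $H:P\to[0,1]$, locally Lipschitz away from two boundary points, such that*

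$$\int_P|\nabla H|+\int_{\partial P}|H-f|\le C\mathcal I,\qquad \mathcal I:=\int_\Theta\Gamma_1\big(f;(\cos\theta,\sin\theta)\big)\,d\theta .$$

**Proof.** Both sides scale linearly, so we may assume that a diameter joins $(0,0)$ to $(1,0)$. Write the upper and lower boundaries as $p(s)=(s,z_+(s))$ and $q(s)=(s,-z_-(s))$. The functions $z_\pm$ are concave, and

$$0\le z_\pm(s)\le\sqrt{2\min(s,1-s)},\qquad \ell:=z_++z_-\le1.$$

Let $K=10^4$ and $I=\{s\in(0,1):\ell(s)\le K\min(s,1-s)\}$. By concavity, $I$ is an interval with endpoints $s_0\le1/K$ and $s_1\ge1-1/K$.

*The part over $I$.* For $s\in I$, let $W_s$ be the interval of length $\ell(s)/K$ centered at $s$. On $W_s$, concavity gives $\ell(s)/2\le\ell\le3\ell(s)/2$ and $|z_+'|+|z_-'|\le3K$.

Consider the chord from $p(s')$ to $q(s'')$, where $s',s''\in W_s$. Its length is at most $5\ell(s)$. Each endpoint has vertical distance at least $\ell(s)/2$ from the tangent at the other. Thus its direction turns monotonically, at rate at least $1/(50\ell(s))$, when either $s'$ or $s''$ varies. Also, the flux measure at $p(s')$ is at least $ds'/10$.

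Call $(s',s'')$ *admissible* if this direction lies in $\Theta$. With $c_0=1/(200K)$, each value of either variable is admissible with at least three quarters of the values of the other. Let $U(s)$ be the integral of $|f(p(s'))-f(q(s''))|$ over the admissible pairs in $W_s^2$. A given pair lies in $W_s^2$ for a set of $s$ of measure at most $C\ell(s')$, and it has weight at least $c/\ell(s')$ in $\mathcal I$. Therefore

$$\int_IU(s)\,\ell(s)^{-2}\,ds\le C\mathcal I.\tag{7}$$

Let $H(s)$ be the average of $f\circ p$ against the symmetric triangular density on $W_s$. Any two upper points share admissible lower points filling half of $W_s$. The triangle inequality through these points gives

$$\iint_{W_s^2}|f(p(s'))-f(p(s''))|\le4U(s).$$

Comparing each lower point with its admissible upper points as well, we obtain

$$\int_{W_s}\big(|f\circ p-H(s)|+|f\circ q-H(s)|\big)\le CU(s)/\ell(s).\tag{8}$$

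The $s$-derivative of the triangular density has integral zero and is bounded by $C/\ell(s)^2$. So $|H'|\le CU/\ell^3$, and (7) gives $\int_I\ell|H'|\le C\mathcal I$.

For $s'\in I$, average the inequality

$$|f(p(s'))-H(s')|\le|f(p(s'))-H(s)|+|H(s)-H(s')|$$

over the $s\in I$ with $|s-s'|\le\ell(s')/(4K)$. For these $s$ we have $s'\in W_s$. Integrating in $s'$ and using (8), we get

$$\int_I|f\circ p-H|\le C\int_I\big(U\ell^{-2}+\ell|H'|\big)\le C\mathcal I.$$

The same holds for $q$, and arc length over $I$ is at most $C\,ds$. Extend $H$ by constants beyond $s_0$ and $s_1$, and regard it as a function on $P$. Only the boundary integrals over the end caps remain.

*The end caps.* Suppose $s_0>0$, so that $\ell(s_0)=Ks_0$. Let $x\in\partial P$ lie to the left of $s_0$, and consider the rays from $x$ to the two ends of the vertical chord at $s_0$. By concavity and $z_\pm(s_0)\le\sqrt{2/K}$, the upper ray has slope at least $-0.02$ and the lower ray has slope at most $0.02$. The slopes differ by at least $K$, so the rays enclose an angle of at least $1.5$.

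Rays from $x$ that end to the right of $s_1$ have slope at most $0.03$ in absolute value. Hence a subset of $\Theta$ of measure at least $1$ leads from $x$ to hit points $y$ over $I$. The integral of $\cos\phi_x$ over this subset is at least $c$. Integrate

$$|f(x)-H(x)|\le|f(x)-f(y)|+|f(y)-H(y)|+|H(y)-H(x)|$$

over these chords with the flux measure. The first term contributes at most $\mathcal I$. The second contributes at most twice the boundary integral over $I$, and the third at most $2\pi\int_P|\nabla H|$. The right cap is treated in the same way. ∎

The next lemma provides a Lipschitz version of the local step size of Lovász and Vempala (2006) and Dieker and Vempala (2015).

**Lemma 2.** *There is a concave 1-Lipschitz function $\tau$ on $\mathbb R^d$ that is nonnegative on $S$ and positive at interior and regular boundary points. At each such point $x$,*

$$\Pr\{t(x,g)>\tau(x)\}\le1/100,\qquad\Pr\{x+\tau(x)g\in S\}\ge10^{-5}.$$

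**Proof.** Let $\gamma$ be Gaussian measure. For $x\in S$, put

$$\tau_0(x)=\sup\{t>0:\gamma((S-x)/t)\ge1/100\},$$

with $\sup\emptyset=0$. If $(x,t)$ is a convex combination of $(x_0,t_0)$ and $(x_1,t_1)$, then $(S-x)/t$ is a convex combination of the sets $(S-x_i)/t_i$. When $t_0=0$, it contains $(S-x_1)/t_1$. Since $\gamma$ is log-concave, $\tau_0$ is concave. It is bounded, and it is positive at interior and regular points.

Define $\tau(x)=\sup_{x'\in S}(\tau_0(x')-|x-x'|)$. This function is concave and 1-Lipschitz. Also $\tau\ge\tau_0$ on $S$, which gives the first inequality.

If $0<t<\tau(x)$, there are $x'\in S$ and $t'>t+|x-x'|$ with $\gamma((S-x')/t')\ge1/100$. Cauchy–Schwarz gives $\gamma(B+v)\ge\gamma(B)^2\exp(-|v|^2)$ for every Borel set $B$. Hence

$$\gamma((S-x)/t)\ge\gamma((S-x)/t')\ge10^{-4}\exp(-1).$$

Let $t\uparrow\tau(x)$. ∎

**Lemma 3.** *There is a universal $c_1>0$ with the following property. Let $f$ be the indicator of a Borel subset of $\partial S$, and let $e$ be a unit vector. Then there is a function $G\in W^{1,1}(S)$, with $0\le G\le1$, such that*

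$$\int_S|\nabla G|+\int_{\partial S}|G-f|\le C\mathcal D,\qquad\mathcal D:=E\big[\Gamma_1(f;g);\ |e\cdot g|\ge c_1\big].$$

**Proof.** *Step 1: planar sections.* Let $g'$ be an independent copy of $g$. As in the rotation argument of Maurey and Pisier (Pisier 1986), each $g_\theta=g\cos\theta+g'\sin\theta$ is standard Gaussian. Let $\Omega$ be the event $|e\cdot g'|\ge1/10$. If $c_1$ is small, then on $\Omega$ the set $\Theta=\{\theta:|e\cdot g_\theta|\ge c_1\}$ satisfies the hypothesis of Lemma 1.

Apply that lemma to every section of $S$ parallel to $g$ and $g'$, using coordinates in which $g,g'$ are orthonormal. Choosing the diameter of smallest polar angle makes the construction measurable. We obtain a function $H$ on $S$ that depends on $(g,g')$. Integrating over the parallel sections and then over $(g,g')$ gives

$$E\Big[\int_S\big(|\partial_gH|+|\partial_{g'}H|\big)+\int_{\partial S}\big(|n\cdot g|+|n\cdot g'|\big)|H-f|;\ \Omega\Big]\le C\mathcal D.\tag{9}$$

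*Step 2: agreement between sections.* Call $g$ *good* at an interior point $x$ if $|e\cdot g|\ge1/10$ and $t(x,g)+t(x,-g)\le2\tau(x)$. By Lemma 2, this has probability at least $0.9$. Define

$$F_0(x)=E\big[f(y(x,g))\mid g\text{ good at }x\big].$$

On a chord parallel to $g$ with final point $y$, the difference $|H(x)-f(y)|$ is at most $|H(y)-f(y)|$ plus the variation of $H$ along the chord. The integral of $dt/\tau$ over the points of the chord where $g$ is good is at most $2$. The same holds for $g'$. By (9), both

$$\int_S\frac1\tau E\big[|H-f(y(x,g'))|;\ g'\text{ good}\big]\quad\text{and}\quad\int_S\frac1\tau E\big[|H-f(y(x,g))|;\ g,g'\text{ good}\big]$$

are at most $C\mathcal D$.

Given that both directions are good, the two values of $f$ differ with probability $2F_0(1-F_0)$. This is also the mean of $|f(y(x,g'))-F_0(x)|$ given that $g'$ is good. Writing $Z(x)=|H(x)-F_0(x)|\,1\{g'\text{ good at }x\}$, we conclude that

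$$\int_S\frac{F_0(1-F_0)}\tau+\int_S\frac{EZ}\tau\le C\mathcal D.\tag{10}$$

*Step 3: smoothing.* Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[1/16,1]$ and vanishes outside $[1/32,2]$. For $x\in S$ with $\tau(x)>0$, write $z=x+tg$ and

$$w=1_S(z)\,\chi\Big(\frac t{\tau(x)}\Big)\chi\Big(\frac t{\tau(z)}\Big),\qquad \mathcal M\psi(x)=\int_0^\infty E[w\,\psi(z)]\,\frac{dt}t .$$

We claim that $c\le\mathcal M1\le C$. The upper bound is immediate. For the lower bound, let $v$ be a supergradient of $\tau$ at $x$, so that $|v|\le1$. By Lemma 2, with probability at least $c$ we have both $x+\tau(x)g\in S$ and $v\cdot g\le6$. On this event, for $\tau(x)/4\le t\le\tau(x)/2$, concavity gives $\tau(x)/2\le\tau(z)\le4\tau(x)$. Thus $w=1$, which proves the claim.

When $\mathcal M\psi$ is written as an integral in $z$, the variable $x$ occurs only in the Gaussian density and in $\chi(t/\tau(x))$. Differentiating in any unit direction gives $|\nabla\mathcal M\psi|\le C\|\psi\|_\infty/\tau$. Therefore $F=\mathcal MF_0/\mathcal M1$ satisfies

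$$|\nabla F|\le C/\tau.\tag{11}$$

*Step 4: the interior error.* For interior points $x$ and $z=x+tg$, the vector $g'$ is good at both with probability at least $0.8$. Hence

$$|F_0(x)-F_0(z)|\le2E_{g'}\Big[Z(x)+Z(z)+1_\Omega\int_0^t|\partial_gH(x+sg)|\,ds\Big].$$

Integrate this against $w\,dx\,dt/(t\,\tau(x))$ and average over $g$. Where $w\ne0$, both $\tau(x)$ and $\tau(z)$ lie in $[t/2,32t]$. So the first two terms contribute at most $C\mathcal D$, by (10).

For the third term, fix $p=x+sg$, and let $\ell=t(p,g)+t(p,-g)$. Concavity gives $t\le2\tau(p)$. If $t<\tau(p)/64$, then $\tau(x)$ and $\tau(z)$ are below $\tau(p)/2$. Since $\tau$ is concave and nonnegative on the chord, this forces $\ell\le2t$. In all cases,

$$t\in[\tau(p)/64,\,2\tau(p)]\cup[\ell/2,\,\ell].$$

This set has bounded measure for $dt/t$. The weight of $|\partial_gH(p)|$ is at most the integral of $2\,ds\,dt/t^2$ over these $t$ and $0\le s\le t$, so it is bounded. By (9),

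$$\int_S|F-F_0|/\tau\le C\mathcal D.\tag{12}$$

*Step 5: the boundary error.* Let $x$ be a regular point with $|F(x)-f(x)|>1/3$. Then $\int E[w\,|f(x)-F_0(z)|]\,dt/t\ge c$. The directions for which $|n\cdot g|$ is below a small constant contribute at most half of this. Hence

$$\int_0^\infty E\big[(n\cdot g)_-\,w\,|f(x)-F_0(z)|\big]\frac{dt}t\ge c.$$

On the other hand,

$$|f(x)-F_0(z)|\le2E_{g'}\Big[Z(z)+1_\Omega|f(x)-H(x)|+1_\Omega\int_0^{t(x,g)}|\partial_gH(x+sg)|\,ds\Big].$$

Integrate over $x\in\partial S$. For the first term use $(n\cdot g)_-dx\,dt=dz$, the bound $1/t\le32/\tau(z)$, and (10). For the others use $\int w\,dt/t\le C$ and (9). It follows that the boundary points with $|F-f|>1/3$ have area at most $C\mathcal D$.

Finally, set $G=\min(1,\max(0,3F-1))$. Then $G=f$ at boundary points where $|F-f|\le1/3$. Where $1/3<F<2/3$, we have $2/9\le F_0(1-F_0)+|F-F_0|$. So (10), (11) and (12) give $\int_S|\nabla G|\le C\mathcal D$. Since $G$ is Lipschitz near each regular point, its values there are its Sobolev trace. ∎

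The next proof follows Gromov's transport approach to isoperimetry (see Figalli, Maggi and Pratelli 2010). We transport $S$ onto an inner parallel body.

**Lemma 4.** *If $G\in W^{1,1}(S)$ and $m=\int G\,d\mu$, then*

$$\int|G-m|\,d\nu\le\frac{CD}V\int_S|\nabla G|.$$

*If also $0\le G\le1$ and $0<\alpha\le1/2$, then*

$$\int|G-m|\,d\nu\le\frac{C\sigma\log(1/\alpha)}V\int_S|\nabla G|+\alpha.$$

**Proof.** By approximation we may assume that $G$ is Lipschitz. Let $\rho=V/(2A)$, and let $S'$ consist of the points of $S$ at distance at least $\rho$ from $\partial S$. Inner parallel bodies have surface area at most $A$, so $S'$ has volume at least $V/2$.

There is a convex function $\varphi$ whose gradient carries $\mu$ to the uniform distribution on $S'$ (Brenier 1991). Since both bodies are convex, $\nabla\varphi$ is smooth in the interior and continuous on $S$ (Caffarelli 1992a, b). Each use of the divergence theorem below is justified by shrinking $S$ slightly about an interior point and passing to the limit.

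Put $u=|x|^2/2-\varphi$, $\xi=\nabla u$ and $J=\nabla^2\varphi$. Since $x-\xi(x)\in S'$, we have $n\cdot\xi\ge\rho$ on $\partial S$. Also $\det J\ge1/2$. For $\lambda>0$, we have $\lambda-1-\log\lambda\ge\max(0,\lambda/2-\log2)$. Applying this to the eigenvalues of $J$ gives

$$\operatorname{div}\xi=d-\operatorname{tr}J\le\min\{\log2,\ 2\log2-\|J\|/2\}.\tag{13}$$

The first assertion follows from the divergence theorem for $|G-m|\xi$, together with $|\xi|\le D$ and Theorem 4. Integrating (13) also gives $\int\|J\|\,d\mu\le3$.

Next we bound the moments of $\xi$. Convexity of $\varphi$ gives $|\xi|^2\le2(u-u\circ\nabla\varphi)$, and the image of $\mu$ under $\nabla\varphi$ is at most $2\mu$. Normalize $u$ to have median zero. Theorem 4 for $|u|^p\operatorname{sign}u$ and Hölder's inequality give $\|u\|_p\le Cp\sigma\|\xi\|_p$ in $L^p(\mu)$, for $p\ge1$. Therefore

$$\|\xi\|_p^2\le\|\xi\|_{2p}^2\le6\|u\|_p\le Cp\sigma\|\xi\|_p,$$

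so $\|\xi\|_p\le Cp\sigma$. Moreover $\operatorname{div}(|\xi|^p\xi)\le(p+1)|\xi|^p$, which yields

$$\int|\xi|^p\,d\nu\le2(p+1)\int|\xi|^p\,d\mu.$$

Take $p=2\log(1/\alpha)$ and $r=Cp\sigma$ with $C$ large. Then $B=\{|\xi|>r\}$ has measure at most $\alpha^2$ under both $\mu$ and $\nu$.

Let $Y=\xi\min(1,r/|\xi|)$. At a point of $B$, let $J_\perp$ be the compression of $J$ to $\xi^\perp$. Then

$$\operatorname{div}Y=\frac r{|\xi|}(d-1-\operatorname{tr}J_\perp),\qquad d-1-\operatorname{tr}J_\perp\le-\log\det J_\perp\le\log(2\|J\|).$$

The last step uses $\det J\le\|J\|\det J_\perp$. Thus $\operatorname{div}Y\le1+1_B\|J\|^{1/2}$ almost everywhere. The divergence theorem for $|G-m|Y$ gives

$$\rho\int_{\partial S\setminus B}|G-m|\le r\int_S|\nabla G|+\int_S|G-m|+\sqrt3\,\alpha V.$$

Apply Theorem 4, divide by $\rho A=V/2$, and add the contribution of $B$. This proves the second assertion with error $4\alpha$. Replace $\alpha$ by $\alpha/4$. ∎

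**Corollary 1.** *Let $f:\partial S\to[0,1]$ be Borel with $\nu(f>0)\le1/2$. For every unit vector $e$ and every $0<\alpha\le1/2$,*

$$\int f\,d\nu\le\frac{C\sigma\log(1/\alpha)}V\,E\big[\Gamma_1(f;g);\ |e\cdot g|\ge c_1\big]+\alpha.$$

**Proof.** If $f$ is an indicator, then $\int f\,d\nu\le\int|f-m|\,d\nu$ for every $m$. Combine Lemmas 3 and 4 with (5). For general $f$, integrate over the level sets. ∎

**Proof of Theorem 3.** Integration along chords gives, for stationary running SB,

$$E|G(X^1)-G(X^0)|\le\frac{\sqrt{2\pi}}AE\int_S|\partial_gG|=\frac2A\int_S|\nabla G|.$$

Integration over level sets shows that the left side is at least $2\Phi\min_m\int|G-m|\,d\nu$. Hence $\Phi\le h$.

Conversely, let $\nu(B)\le1/2$. Lemma 3 for $f=1_B$ gives

$$A\nu(B)\le C(1+1/h)\mathcal D,\qquad \mathcal D\le A\Pr\{X^0\in B,\ X^1\notin B\}.$$

The flat base of a small cap of $S$ has no more area than the rest of its boundary, so $h\le1$. Thus $\Phi\ge ch$. The bound on $h$ is the first part of Lemma 4. ∎

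## 3. THE RATE OF CONVERGENCE

### 3.1. Upper Bounds

On a flat body, nearly tangential chords contribute at many length scales. For a thin plane channel this effect is known from Börgers, Greengard and Thomann (1992). We capture it by applying Corollary 1 to stretched copies of $S$.

Let $e$ attain the minimum defining $\kappa$, and write $n^\perp=n-(n\cdot e)e$.

**Lemma 5.** *The standard deviation of $e\cdot x$ under $\mu$ is at most $C\kappa\sigma$.*

**Proof.** We may assume $\kappa\le1/2$. Let $Q$ be the shadow along $e$. Let $z_+$ be the height of the upper boundary over $Q$, and let $\ell$ be the chord length. The area of $Q$ is $\frac12\int_{\partial S}|n\cdot e|\ge A/4$. Under the uniform distribution on $Q$, therefore,

$$E\ell\le4V/A\le C\kappa\sigma,\qquad E|\nabla z_+|\le\frac4A\int_{\partial S}|n^\perp|=4\kappa.$$

Take the direction of largest variance on $Q$. By Chebyshev's inequality, a slab of width $4\sigma$ across this direction contains three quarters of $S$. By (3) and (4), we get $3/4\le\sqrt{8\sigma/\sigma(Q)}$, so $\sigma(Q)\le15\sigma$.

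Theorem 4 on $Q$ now gives $E(|z_+-m|+\ell)\le C\kappa\sigma$ for some $m$. By Markov's inequality and (3), we have $|e\cdot x-m|\le C\kappa\sigma$ on at least half of $S$. The result follows from (4). ∎

For $\kappa\le\delta\le1$, let $\Sigma_\delta$ multiply the $e$-component of a vector by $\delta$. Put

$$S_\delta=\Sigma_\delta^{-1}S,\qquad g_\delta=\Sigma_\delta g,\qquad \omega=|\Sigma_\delta n|.$$

The body $S_\delta$ has volume $V/\delta$, and $\sigma(S_\delta)\le C\sigma$ by Lemma 5. Identify its boundary with $\partial S$. Its form $\Gamma_1(f;g)$ then becomes $\delta^{-1}\Gamma_1(f;g_\delta)$. Its uniform boundary distribution becomes $\nu_\delta=\omega\nu/\int\omega\,d\nu$. Since $\delta\le\omega\le\delta+|n^\perp|$, we have $\int\omega\,d\nu\le2\delta$ and $\nu_\delta\ge\nu/2$.

Let $\mathsf m_\delta$ be the measure on pairs $(x,g_\delta)$ formed from the law of $g_\delta$ and its flux measure. Its mass is at most $\delta A$. Write $E_\delta$ for expectation under the normalized measure. Under $E_\delta$, both $x$ and $y=y(x,g_\delta)$ have law $\nu_\delta$. Let $\mathsf m_\delta^*$ be the restriction of $\mathsf m_\delta$ to $|e\cdot g_\delta|\ge c_1\delta$.

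**Lemma 6.** *Let $0<\alpha\le1/2$ and $L=\log(1/\alpha)$. Let $W>0$ be a function of $(x,g_\delta)$, and suppose that $\beta>0$ satisfies $E_\delta(W-\beta)_+\le\beta\alpha$. Then every Borel $f:\partial S\to[0,1]$ satisfies*

$$\operatorname{Var}_\nu f\le\frac{C\sigma^2A}{V^2}L^2\beta\,\delta\int\frac{(f(y)-f(x))^2}W\,d\mathsf m_\delta^*+10\alpha.\tag{14}$$

**Proof.** Let $\psi$ be $f$ minus a median of $f$ under $\nu_\delta$, and put $v=\int\psi^2d\nu_\delta$. Apply Corollary 1 on $S_\delta$ to $\psi_+^2$ and $\psi_-^2$, and add:

$$v\le\frac{C\sigma L}V\int|f(y)-f(x)|\,\big(|\psi(x)|+|\psi(y)|\big)\,d\mathsf m_\delta^*+2\alpha.$$

Since $|\psi|\le1$,

$$\int W\big(|\psi(x)|+|\psi(y)|\big)^2d\mathsf m_\delta\le4\delta A\beta(v+\alpha).$$

Cauchy–Schwarz gives $v\le\sqrt{U(v+\alpha)}+2\alpha$, where $U$ has the form of the first term on the right of (14). Hence $v\le U+5\alpha$. Finally, $\operatorname{Var}_\nu f\le2v$. ∎

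**Proof of the upper bounds in Theorems 1 and 2.** Relative to $\mathsf m_1$, the measure $\delta\,\mathsf m_\delta^*$ has density

$$1\{|z|\ge c_1\delta\}\exp\Big(\frac{z^2}2-\frac{z^2}{2\delta^2}\Big),$$

where $z$ is the $e$-component of the direction. This density is at most $1$. For $\delta\le1/2$, the exponential is at most $\exp(-3z^2/(8\delta^2))$. The densities for $\delta=1,\frac12,\frac14,\dots$ therefore have a bounded sum. At least $c\log(2/\kappa)$ of these values lie in $[\kappa,1]$.

Take $W=\beta=1$ and average (14) over these values of $\delta$. By (1) and (6),

$$\operatorname{Var}_\nu f\le CTL^2\,\mathcal E_R(f)+10\alpha.\tag{15}$$

The same holds for limping SB with $T/q_d$ in place of $T$.

For original SB take $W=a+b$, computed from $g_\delta$. Under $E_\delta$ and given $x$, the ratio $a/\omega(x)$ has density $s\exp(-s^2/2)$ on $s>0$. By reversal, $b$ has the same law as $a$. Since $\omega\le1$, we may take $\beta=C\sqrt L$ for every $\delta$. Averaging as before gives

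$$\operatorname{Var}_\nu f\le CTL^{5/2}\,\mathcal E_O(f)+10\alpha.\tag{16}$$

We can also use the single value $\delta=\min(1,\sqrt{\kappa/\alpha})$. The set $\{\omega>2\delta\}$ is empty if $\delta=1$. Otherwise $\omega\le2|n^\perp|$ on this set, so its $\nu_\delta$-measure is at most $2\kappa/\delta=2\alpha\delta$. It therefore contributes at most $C\alpha\delta$ to $E_\delta a$. Off this set, $a/\delta$ has Gaussian tails. So $\beta=C\delta\sqrt L$ is allowed, and (14) gives

$$\operatorname{Var}_\nu f\le C\frac{A^2\sigma^2}{V^2}\sqrt{\frac\kappa\alpha}\,L^{5/2}\,\mathcal E_O(f)+10\alpha.\tag{17}$$

Each of (15)–(17) is a weak Poincaré inequality (Röckner and Wang 2001) of the form $\operatorname{Var}_\nu f\le\Lambda\mathcal E(f)+10\alpha$. By (5), we may take $\Lambda\ge1$.

Let $Mf_k$ be the density, relative to $\nu$, of the lazy chain after $k$ iterations. Then $0\le f_k\le1$. The lazy transition operator has spectrum in $[0,1]$, so $v_k=\operatorname{Var}_\nu f_k$ satisfies

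$$v_{k+1}\le v_k-\tfrac12\mathcal E(f_k)\le v_k-\frac{v_k-10\alpha}{2\Lambda}.$$

Thus $v_k\le10\alpha+\exp(-k/(2\Lambda))$. The total variation distance is at most $M\sqrt{v_k}/2$. Taking $\alpha=\epsilon^2/(10M^2)$ and $k=\lceil4\Lambda\log(M/\epsilon)\rceil$ proves all the upper bounds. ∎

### 3.2. Lower Bounds

Let $\theta$ be a unit vector along which $\mu$ has variance $\sigma^2$.

**Lemma 7.** *Consider a chain on $\partial S$ that is reversible with respect to $\nu$. Suppose that $E(\theta\cdot(X^1-X^0))^2\le\sigma^2/\Lambda$ when $X^0\sim\nu$. Then, from some 2-warm start, the chain needs at least $c\Lambda$ iterations to come within $1/100$ of $\nu$.*

**Proof.** Let $q_-$ and $q_+$ be the lower and upper quartiles of $\theta\cdot x$ under $\mu$. By (4), $q_+-q_-\ge\sigma/2$.

By (3), the chords of any direction that meet $\{\theta\cdot x\ge q_+\}$ cover at least $1/32$ of the shadow. Each of them has an endpoint in this half-space. Averaging the flux measures over $g$ gives $\nu(\theta\cdot x\ge q_+)\ge1/64$. The same holds below $q_-$.

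Replacing $\theta$ by $-\theta$ if necessary, assume that $B=\{\theta\cdot x\le(q_-+q_+)/2\}$ has $\nu(B)\ge1/2$. Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, the stationary chain satisfies $E(\theta\cdot(X^k-X^0))^2\le k\sigma^2/\Lambda$. From the start $\nu(\cdot\mid B)$, Chebyshev's inequality then gives

$$\Pr\{\theta\cdot X^k\ge q_+\}\le32k/\Lambda.$$

This probability must reach $1/64-1/100$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Put $N(g)=\int|n\cdot g|\,d\nu$. The flux measure of $g$ has mass $AN(g)/2$, and the integral of $t(x,g)$ against it is $V$. The expectation $E_1$ describes one stationary step of running SB. Under it, $g$ has density $\sqrt{\pi/2}\,N(g)$ relative to the Gaussian law. By (2),

$$E_1[t^p\mid g]\le p!\Big(\frac{2V}{AN(g)}\Big)^p.\tag{18}$$

Consequently,

$$E_1\big[t^2(\theta\cdot g)^2\big]\le C\frac{V^2}{A^2}\,E\frac{(\theta\cdot g)^2}{N(g)}.\tag{19}$$

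To estimate the last expectation, draw a normal $n$ according to $\nu$. Draw a second normal $n'$ according to $\nu$ weighted by $\zeta=|n'-(n'\cdot n)n|$. For every $n$, the normalizing constant of this weighting is at least $\kappa$. Hence

$$2N(g)\ge E_{n,n'}\big(|n\cdot g|+\kappa|n'\cdot g|/\zeta\big).$$

For fixed $n,n'$, the expression inside equals $|g_1|+\kappa|g_2+\lambda g_1|$. Here $g_1,g_2$ are orthonormal coordinates of $g$, and $\lambda$ is a constant. Also $E[(\theta\cdot g)^2\mid g_1,g_2]\le1+g_1^2+g_2^2$. Jensen's inequality gives

$$E\frac{(\theta\cdot g)^2}{N(g)}\le C\sup_\lambda\iint\frac{\exp(-(g_1^2+g_2^2)/4)}{|g_1|+\kappa|g_2+\lambda g_1|}\,dg_1\,dg_2.$$

The integral in $g_2$ is a convolution of symmetric unimodal functions, so it is largest at $\lambda=0$. At $\lambda=0$, integrating first in $g_1$ bounds the double integral by $C\log(2/\kappa)$. Thus (19) is at most $C\sigma^2/T$. Lemma 7 and (6) give $k_R\ge cT$ and $k_L\ge c\sqrt d\,T$.

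Finally, suppose that $N\le1/250$ on the unit sphere. Draw eight independent normals $n_1,\dots,n_8$ according to $\nu$. Then $E\sum_{i\ne j}|n_i\cdot n_j|\le1/4$. So, on an event $\Omega'$ of probability at least $1/2$, their Gram matrix has all eigenvalues in $[1/2,3/2]$. We have

$$N(g)\ge\tfrac1{16}E\Big[\sum_i|n_i\cdot g|\ \Big|\ \Omega'\Big].$$

Jensen's inequality gives $EN(g)^{-7}\le C$, because $|z|^{-7}$ is locally integrable in $\mathbb R^8$. By (18), $E_1t^8\le C(V/A)^8$.

The moments $E_1a^{-3/2}$ and $E_1(\theta\cdot g)^{24}$ are also at most $C$. By (6) and Hölder's inequality with exponents $4$, $12$ and $3/2$,

$$\mathcal E_O(\theta\cdot x)\le CE_1\big[t^2(\theta\cdot g)^2/a\big]\le CV^2/A^2\le C\sigma^2/T.$$

Lemma 7 gives $k_O\ge cT$. ∎

## 4. EXAMPLES

For the cube, the regular simplex and the cross-polytope, symmetry gives $\int(n\cdot e)^2d\nu=1/d$ for every unit vector $e$. Hence $\kappa\ge1-1/d$, and the lower bound of Theorem 2 applies when $d$ is large. Formula (1) gives the following orders of magnitude.

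| Body | $A/V$ | $\sigma$ | $\kappa$ | $T$ |
|---|---|---|---|---|
| Unit cube | $d$ | $1$ | $1$ | $d^2$ |
| Regular simplex of inradius 1 | $d$ | $1$ | $1$ | $d^2$ |
| Standard cross-polytope | $d^{3/2}$ | $1/d$ | $1$ | $d$ |
| $[0,1]^{d-1}\times[0,\eta]$, with $\eta\le1/d$ | $1/\eta$ | $1$ | $d\eta$ | $\eta^{-2}/\log(2/(d\eta))$ |

Shrinking one side of the cube by a factor $d$ does not change the order of the warm-start mixing time, although it divides the inradius by $d$.

Boender et al. measured convergence for the non-lazy algorithms, uniformly over regular starting points. Their conjecture fails in that sense too. Take $S=[0,1]\times[0,\eta]$ with $\eta\le1/2$. Lemma 7 does not assume laziness, and a warm start is a mixture of starting points. So running and limping SB need at least $c\eta^{-2}/\log(1/\eta)$ iterations, from some point, to come within $1/100$ of $\nu$.

For original SB on this rectangle, we have three facts.

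1. From a short side, the directions with $\pi/4\le\phi_x\le\pi/3$ hit a long side and are accepted with probability at least $1/3$. So the chain reaches a long side with probability at least $1/18$.
2. From a long side, the opposite side is hit with probability at least $1/4$, and the move probability is then $1/2$. So staying and crossing each have probability at least $1/8$.
3. The transition density between the long sides is $\eta/(2\pi|x-y|^2)\ge\eta/(4\pi)$.

From every regular starting point, the three-step distribution therefore has density at least $c\eta$ on both long sides. By Doeblin's argument, its distance from $\nu$ after $k$ iterations is at most $(1-c\eta)^{\lfloor k/3\rfloor}$. Original SB thus needs only $O(1/\eta)$ iterations, while running SB needs at least $c\eta^{-2}/\log(1/\eta)$.
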